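\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}

\title{Minimax Wavelet-based Estimation for Additive Regression Models at Every Noise Level and Dimension using Well-Conditioned Random Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive regression model describes a response through $p$ unknown univariate functions. Schnaidt Grez and Vidakovic estimated such models by truncated wavelet least squares on a random design. Their risk bound contains logarithmic factors, grows faster than $p$, and does not improve when the noise becomes small.

\medskip
In this paper we find the minimax squared $\mathbb{L}_2$ risk, up to constants, jointly in the sample size $n$, the dimension $p$ and the noise level $\sigma\ge0$. We assume that the design density lies between two known positive constants (two weaker moment inequalities suffice), and that the components are centered and belong to periodic Besov balls with smoothness in a known range. For a common ball of $B^{\gamma}_{q,\infty}$ with radius $L$ and $\gamma'=\gamma-(1/q-1/2)_+>0$, the risk is of order
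\[
pL^2\min\Big\{1,\ \Big(\frac{\sigma^2}{nL^2}\Big)^{\frac{2\gamma}{2\gamma+1}}+\Big(\frac pn\Big)^{2\gamma}+n^{-2\gamma'}\Big\}.
\]
The constants depend only on the design bounds, the smoothness range and the wavelet. The upper bound requires only centered noise with conditional variance at most $\sigma^2$. The lower bound is for Gaussian noise and holds for every design, even a sequentially chosen one.

\medskip
We also treat components lying in different balls. Finally, for a common ball, a data-driven version that uses neither $\sigma$ nor $(\gamma,q,L)$ attains the same rate up to an additive term of order $\sigma^2\log(2n)/n$.
\end{abstract}

\section{Introduction}

Additive models are a standard way to describe a non-linear dependence on many predictors. The regression function is written as $f_A(\mathbf{x})=\sum_{j=1}^pf_j(x_j)$, so only univariate functions have to be estimated. For fixed $p$ and a fixed noise level, components of smoothness $\gamma$ can be estimated at the univariate rate $n^{-2\gamma/(2\gamma+1)}$ \cite{Stone}.

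\medskip
Schnaidt Grez and Vidakovic \cite{SV} studied this problem for random, non equally-spaced designs whose density is bounded above and below. They fit periodic wavelets at a level $J$ by least squares, and truncate the fit at $\beta_n>\sum_j\|f_j\|_\infty$. If each component is approximated at level $J$ with uniform error $C_22^{-\gamma J}$, their Theorem 2 bounds the risk by
\begin{equation}\label{eq:SV}
\tilde C\max\{\beta_n^2,\sigma^2\}\frac{p\,2^J}{n}(\log n+1)+8C_2^2\,p^2\,2^{-2\gamma J}.
\end{equation}
Their Theorem 3 optimizes $J$ and gives the rate $(\beta_n^2\log n/n)^{2\gamma/(2\gamma+1)}$, with a factor that grows faster than $p$.

\medskip
In this paper we replace that rate by the exact order of the minimax risk, for all $n$, $p$ and $\sigma$, under weaker assumptions and with a different wavelet estimator. For components in a common Besov ball the answer is the formula in the abstract. Its three terms have separate causes. The first is due to noise. The second arises because $n$ observations cannot determine more than $n$ free coefficients, or $n/p$ per component. The third comes from spikes of width $1/n$ that the sample misses.

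The third term involves $n$ and not $n/p$. Each observation probes all components at once, and isolated spikes can be attributed to the correct component even when the expansion has far more than $n$ coefficients. For $q<2$ and $p\le n$, no linear estimator has worst-case risk of smaller order than $pL^2(p/n)^{2\gamma'}$, which can exceed the minimax risk by a power of $n$.

\medskip
The closest earlier results are the following.

\begin{enumerate}[(i)]
\item \textbf{Truncated least squares.} The bound (\ref{eq:SV}) follows the method of Theorem 11.3 in \cite{Gyorfi}. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy (2021) \cite{MVZ} removed the logarithm from that theorem for arbitrary designs. Their remainder is proportional to $\sup_{\mathbf x}\E[Y^2|\bX=\mathbf x]$, so it does not vanish with $\sigma$. Cohen, Davenport and Leviatan (2013) \cite{CDL} obtained a variance term proportional to $\sigma^2$. In the present setting their condition reads $p2^J\lesssim n/\log n$, which leaves a bias term of order $pL^2(p\log n/n)^{2\gamma'}$.

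\item \textbf{Additive models of growing dimension.} Rates linear in the number of active components are known in several settings \cite{RWY,TZ,ST}. Under uniform bounds on the joint density, Ferrere, Gamboa and Loubes (2026) \cite{FGL} obtained $pn^{-2\gamma/(2\gamma+1)}$ for density-weighted Sobolev classes with known marginals, when $\sigma$ is fixed and $p\log n=o(n^{2\gamma/(2\gamma+1)})$. These results correspond to the first of our three terms.

\item \textbf{Small noise and rough functions.} DeVore et al.\ (2025) \cite{DNPPS} found the dependence of the minimax risk on $\sigma$ for isotropic Besov classes in fixed dimension, using a regular grid. Adaptation to $\sigma$ is studied in \cite{LGW}. For a single function and a random design, the failure of the usual rate on rough Besov balls, which corresponds to our third term, was found by Baraud (2002) \cite{Baraud} and explained by Birg\'e (2004) \cite{Birge}.

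\item \textbf{Recovery from noiseless random samples.} Krieg (2019) \cite{Krieg} obtained rates without logarithms on Hilbert balls by a linear multilevel method with prescribed sampling densities. That method already suggests our second term when $\sigma=0$, $q\ge2$ and the design is uniform. Krieg, Novak and Sonnleitner (2022) \cite{KNS} treated isotropic Sobolev classes sampled at independent uniform points.
\end{enumerate}

To our knowledge, the joint rate in $(n,p,\sigma)$ is new, and so is the separation between $(p/n)^{2\gamma}$ and $n^{-2\gamma'}$. For fixed $p$, fixed $\sigma>0$ and $q\ge2$, it reduces to the classical rate.

\medskip
The estimator combines known devices. Fitting residuals on growing batches of new data is as in \cite{Krieg,JKT}. Iterative hard thresholding comes from \cite{BD}, and the use of an enlarged support from \cite{JTK}. Keeping a decreasing number of coefficients at each level is the strategy of Birg\'e and Massart \cite{BM}. Medians of means go back to \cite{NY} and were combined with hard thresholding in \cite{LLC}.

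The step specific to additive models is a splitting of the variance of each empirical coefficient. One part is common to all coefficients and is paid only for those that are kept. The other part is local, and its sum over all $p(2^J-1)$ coefficients is of order $2^J$, not $p2^J$.

\subsection{Periodic Wavelets and Besov Balls}

Let $\psi$ be a bounded, compactly supported orthonormal wavelet arising from a multiresolution analysis. Its periodized versions $\psi_{lk}$, $l\ge0$, $0\le k<2^l$, form an orthonormal basis of the functions in $\mathbb{L}_2[0,1]$ with integral zero \cite[Section 9.3]{Daub}. There is a constant $C_\psi\ge1$ such that, for all $l$ and $x$,
\begin{equation}\label{eq:local}
\sum_k\psi_{lk}(x)^2\le C_\psi2^l,\qquad \#\{k:\psi_{lk}(x)\ne0\}\le C_\psi .
\end{equation}
For $0<q\le\infty$, $L>0$ and $\gamma'=\gamma-(1/q-1/2)_+>0$, define
\[
\cB(\gamma,q,L)=\Big\{\sum_{l,k}\theta_{lk}\psi_{lk}:\ \|\theta_{l\cdot}\|_q\le L\,2^{-l(\gamma+1/2-1/q)}\text{ for all }l\Big\}.
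\]
For a sufficiently regular wavelet, this is a ball of centered functions in the periodic space $B^\gamma_{q,\infty}$. Every member satisfies
\begin{equation}\label{eq:row}
\|\theta_{l\cdot}\|_2\le L\,2^{-l\gamma'},
\end{equation}
and the ball contains all expansions with $|\theta_{lk}|\le L2^{-l(\gamma+1/2)}$. The approximation property used in (\ref{eq:SV}) places each component in $\cB(\gamma,2,C_2)$.

\section{The Additive Regression Model in a Wavelet Basis}

Let $\cH$ be the space of functions $g(\mathbf x)=\sum_{j=1}^pg_j(x_j)$ on $[0,1]^p$ with $g_j\in\mathbb{L}_2[0,1]$ and $\int_0^1g_j=0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product with respect to Lebesgue measure, so that $\|g\|^2=\sum_j\|g_j\|^2$. The functions $\psi_\lambda(\mathbf x)=\psi_{lk}(x_j)$, $\lambda=(j,l,k)$, form an orthonormal basis of $\cH$, and we identify a function with its coefficient sequence. A \emph{row} is the set of $2^l$ indices with given $(j,l)$. For a set $S$ of indices, $g_S$ is obtained from $g$ by setting the coefficients outside $S$ to zero.

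We observe independent copies $(\bX_i,Y_i)$, $i=1,\dots,n$, of $(\bX,Y)$, where
\begin{equation}\label{eq:model}
Y=f_A(\bX)+\xi,\qquad f_A=\sum_{j=1}^pf_j=\sum_\lambda\theta_\lambda\psi_\lambda\in\cH .
\end{equation}
As in the theorems of \cite{SV}, the components are centered and there is no intercept. The law $\mu$ of $\bX$ is unknown. We assume the following, with known constants $0<\kappa\le M$ and $0<\gamma_-\le\gamma_+$.

\begin{description}
\item[(B1)] $\E[\xi|\bX]=0$ and $\E[\xi^2|\bX]\le\sigma^2$, where $\sigma\ge0$.
\item[(B2)] $\kappa\|g\|^2\le\E[g(\bX)^2]\le M\|g\|^2$ for all $g\in\cH$.
\item[(B3)] For all $g\in\cH$ and all bounded $\varphi\in\cH$,
\[
\E[g(\bX)^2\varphi(\bX)^2]\le M\Big(3\|g\|^2\|\varphi\|^2+\sum_{j=1}^p\int_0^1g_j^2\varphi_j^2\Big).
\]
\item[(B4)] $f_j\in\cB(\gamma_j,q_j,L_j)$ with $\gamma_-\le\gamma_j'\le\gamma_j\le\gamma_+$, for $j=1,\dots,p$.
\end{description}

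We also fix $\eta\in(0,1)$, which matters only in Theorem 3. Throughout, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $\kappa,M,\gamma_-,\gamma_+,C_\psi$ and $\eta$.

\subsubsection*{Remarks}
\begin{enumerate}[(i)]
\item The design assumptions of \cite{SV} state that $\mu$ has a density $h$ with $\epsilon_h\le h\le M$. They imply (B2) with $\kappa=\epsilon_h$. They also imply (B3), because
\[
\int g^2\varphi^2=\sum_j\int g_j^2\varphi_j^2+\sum_{j\ne j'}\big(\|g_j\|^2\|\varphi_{j'}\|^2+2\langle g_j,\varphi_j\rangle\langle g_{j'},\varphi_{j'}\rangle\big),
\]
and the last sum is at most $3\|g\|^2\|\varphi\|^2$.
\item Our conditions are weaker. Suppose that the predictors have uniform marginals and split into independent blocks, each with a density between $\kappa$ and $M_0$. The same expansion, applied first across blocks, gives (B2) and (B3) with $M=M_0^2+M_0$. The joint density may then be exponentially large or small in $p$.
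\item Our estimators belong to $\cH$. By (B2), their squared $\mathbb{L}_2(\mu)$ loss, which is the loss in \cite{SV}, is at most $M$ times their squared loss in $\|\cdot\|$. Lower bounds transfer with the factor $\kappa$, after projecting an estimator onto the closed subspace $\cH$ of $\mathbb{L}_2(\mu)$.
\end{enumerate}

\section{A Thresholded Descent approach to the Least Squares problem}

\subsection{Formulation of the estimators.}

We take gradient steps for the least squares criterion, each on new observations, and discard most fine-scale coefficients after every step. Put
\[
\omega=\frac\kappa M,\qquad \rho=1-\frac\omega2,\qquad Q=\Big\lceil\frac{64}{\omega^2}\Big\rceil,\qquad \alpha=\frac{\gamma_-}{2\gamma_+},\qquad A=\frac{2\gamma_++1}{\eta},
\]
and let $B$ be the smallest odd integer larger than $2+2/\alpha$.

\paragraph*{One step.} The inputs are a finite expansion $g\in\cH$, a level $J\ge0$, and $B+1$ blocks of $m$ observations. Let $\Lambda_J=\{(j,l,k):l<J\}$. For each block $b$ compute
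\begin{equation}\label{eq:gradient}
u^{(b)}_\lambda=g_\lambda+\frac1{Mm}\sum_{i\in\text{block }b}\big(Y_i-g(\bX_i)\big)\psi_\lambda(\bX_i),\qquad\lambda\in\Lambda_J,
\end{equation}
and set $u^{(b)}_\lambda=0$ outside $\Lambda_J$. Let $u$ be the coordinatewise median of $u^{(1)},\dots,u^{(B)}$, and let $v=u^{(B+1)}$.

A \emph{budget} is a vector $\bK=(K_1,\dots,K_p)$ of non-negative integers, and $|\bK|=\sum_jK_j$. Define
\[
k_l(K)=\min\big\{2^l,\ \lfloor K(K2^{-l})^\alpha\rfloor\big\}.
\]
Thus $k_l(0)=0$, and $k_l(K)=2^l$ when $2^l\le K$. In each row $(j,l)$ with $l<J$, select the $\min\{2^l,Qk_l(K_j)\}$ indices with the largest $|u_\lambda|$, breaking ties by the order of $k$. Call the set of selected indices $S(\bK)$. It increases with $\bK$. The output $g^+$ is given by one of two rules.

\begin{enumerate}[(a)]
\item \textbf{Prescribed budget.} Set $g^+=u_{S(\bK)}$.
\item \textbf{Data-driven budget.} Fix a partition of $\{1,\dots,p\}$ into $G$ groups. For each group and each $a=1,\dots,J$, form the \emph{shell} of those indices of the group that are selected with $K_j=2^a-1$ but not with $K_j=2^{a-1}-1$. The $GJ$ shells, some of which may be empty, partition $\Lambda_J$. Set
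\[
g^+=\sum_{\text{shells }H}c_Hu_H,\qquad c_H=\min\Big\{1,\max\Big\{0,\frac{\langle v,u_H\rangle}{\|u_H\|^2}\Big\}\Big\},
\]
with $c_H=0$ if $u_H=0$. This is a form of blockwise shrinkage \cite[Chapter 3]{Tsy}, with weights fitted on held-out data.
\end{enumerate}

\paragraph*{The schedule.} Let $c_0\in(0,1]$ be the constant of Lemma 1 below. Step $t=0,1,\dots$ uses the next $(B+1)m_t$ observations and the level $J_t$, where
\[
m_t=\lceil\rho^{-t/A}\rceil,\qquad J_t=\max\{0,\lfloor\log_2(c_0m_t)\rfloor\}.
\]
It maps $g^{(t)}$ to $g^{(t+1)}$, starting from $g^{(0)}=0$. Let $t_n$ be the number of complete steps that fit into $n$ observations. The estimator is $g^{(t_n)}$.

For a budget with $|\bK|\le n$, we denote by $\hat f_{n,\bK}$ the estimator that uses rule (a) at step $t$ with the budget $K_j^{(t)}=\lfloor c_0m_tK_j/n\rfloor$.

We denote by $\hat f_n$ the estimator that uses rule (b) for $t\ge t_0$ and keeps $g^{(t)}=0$ for $t\le t_0$. Here $t_0$ is the first index such that $GJ_t\le c_0m_t$ for all $t\ge t_0$.

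By (\ref{eq:local}), both estimators need $\mathcal O(np\log(2n))$ arithmetic operations and wavelet evaluations. No matrix is inverted, and there is no truncation parameter.

\subsection{Convergence rate of the estimator.}

Given $J$ and $\bK$, let $T$ consist of the $k_l(K_j)$ indices with the largest $|\theta_\lambda|$ in each row $(j,l)$ with $l<J$. The first lemma shows that a step contracts the error. It allows $2^J$ to be of order $m$, whatever the value of $p$.

\subsubsection{Lemma 1}
Assume (B1)--(B3). There is a constant $c_0\in(0,1]$ with the following property. For rule (a), let $\bK$ be the budget used and put $D=0$. For rule (b), put $D=GJ$ and let $\bK$ be any budget that is constant on each group and has entries in $\{2^a-1:a=0,1,\dots\}$. If $\max\{2^J-1,|\bK|,D\}\le c_0m$, then for every fixed input $g$,
\begin{equation}\label{eq:step}
\E\|g^+-f_A\|^2\le\rho\,\|g-f_A\|^2+C\Big(\|\theta_{T^c}\|^2+\frac{\sigma^2(|\bK|+D)}{m}\Big).
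\end{equation}
The proof is given in Appendix \ref{app:L1}.

\subsubsection{Lemma 2}
Assume (B4). For every $J\ge0$ and every budget $\bK$,
\[
\|\theta_{T^c}\|^2\le C\sum_{j=1}^pL_j^2\big((1+K_j)^{-2\gamma_j}+2^{-2J\gamma_j'}\big).
\]
The proof is given in Appendix \ref{app:L2}.

\subsubsection{Theorem 1: Risk bound for every noise level and dimension}
Assume (B1)--(B4). For all $n,p\ge1$, all $\sigma\ge0$ and every budget with $|\bK|\le n$,
\begin{equation}\label{eq:upper}
\E\|\hat f_{n,\bK}-f_A\|^2\le C\,r_n(\bK),\qquad
r_n(\bK)=\sum_{j=1}^p\Big(\frac{\sigma^2K_j}{n}+\frac{L_j^2}{(1+K_j)^{2\gamma_j}}+\frac{L_j^2}{n^{2\gamma_j'}}\Big).
\end{equation}
The proof is given in Appendix \ref{app:T1}.

\subsubsection*{Remarks}
\begin{enumerate}[(i)]
\item Under the assumptions of \cite{SV}, take $K_j=2^J$ with $p2^J\le n$. Then (\ref{eq:upper}) gives
\[
C\Big(\sigma^2\frac{p\,2^J}{n}+C_2^2\,p\,2^{-2\gamma J}\Big).
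\]
Compared with (\ref{eq:SV}), the factor $\max\{\beta_n^2,\sigma^2\}(\log n+1)$ becomes $\sigma^2$, and $p^2$ becomes $p$. Unlike the constants in (\ref{eq:SV}), ours depends on the design bounds.
\item Neither the components nor the errors need to be bounded, and the errors may be heteroscedastic.
\end{enumerate}

\subsection{Optimal choice of the budget $\bK$.}

Define
\[
r_n=\min_{|\bK|\le n}r_n(\bK).
\]
We show that this rate cannot be improved, even by choosing the design. In a \emph{sequential design}, each $\bX_i$ is a measurable function of the earlier observations and of a random seed independent of the errors. Deterministic designs and i.i.d.\ designs are special cases.

\subsubsection{Theorem 2: The minimax risk}
Let the errors be independent $N(0,\sigma^2)$ variables, $\sigma\ge0$, and fix balls as in (B4). For all $n,p\ge1$, every sequential design and every estimator $\tilde f$,
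\[
\sup_{f_A}\E\|\tilde f-f_A\|^2\ge c\,r_n,
\]
where the supremum is over the finite expansions that satisfy (B4). Consequently, for every i.i.d.\ design satisfying (B2) and (B3), the minimax risk over the class (B4) is of order $r_n$. It is attained by $\hat f_{n,\bK}$ with a minimizing budget.

The proof is given in Appendix \ref{app:T2}.

\subsubsection*{Corollary 1}
Suppose that all components lie in one ball $\cB(\gamma,q,L)$ allowed by (B4). Then
\begin{equation}\label{eq:rate}
r_n\asymp pL^2\min\Big\{1,\ \Big(\frac{\sigma^2}{nL^2}\Big)^{\frac{2\gamma}{2\gamma+1}}+\Big(\frac pn\Big)^{2\gamma}+n^{-2\gamma'}\Big\}.
\end{equation}
This order is attained by $K_j=\lfloor K^*\rfloor$, where $K^*=\min\{n/p,\,(nL^2/\sigma^2)^{1/(2\gamma+1)}\}$, and $K^*=n/p$ if $\sigma=0$.

\subsubsection*{Proposition 1}
In the setting of Corollary 1, let $q<2$ and $p\le n$, and let the design be chosen without reference to the responses. Every estimator $\tilde f$ that is linear in $(Y_1,\dots,Y_n)$ given the design satisfies
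\[
\sup_{f_A}\E\|\tilde f-f_A\|^2\ge\tfrac12\,pL^2\Big(\frac p{4n}\Big)^{2\gamma'},
\]
even if $\sigma=0$. Corollary 1 and Proposition 1 are proved in Appendix \ref{app:C1}.

\subsubsection*{Remarks and comments}
\begin{enumerate}[(i)]
\item By (\ref{eq:rate}), the minimax risk is of the order of $p$ times the univariate minimax risk as long as
\[
p\le\max\Big\{n^{1-\gamma'/\gamma},\ n\Big(\frac{\sigma^2}{nL^2}\Big)^{\frac1{2\gamma+1}}\Big\}.
\]
\item For $\sigma=L=1$ and $q\ge2$, the classical rate $pn^{-2\gamma/(2\gamma+1)}$ holds up to $p=n^{2\gamma/(2\gamma+1)}$. From there to $p=n$ the rate is $p(p/n)^{2\gamma}$. The risk per component tends to zero if and only if $p=o(n)$.
\item Take $\gamma=2$, $q=1$, $L=1$ and $\sigma=0$. The risk per component is of order $n^{-3}$ for all $p\le n^{1/4}$. When $p\asymp n^{1/4}$, linear estimators cannot do better than $n^{-9/4}$ per component. This applies to least squares before truncation, to ridge regression and to linear back-fitting, with tuning parameters that do not depend on the responses.
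\end{enumerate}

\subsection{Data-driven choice of the budget and strong consistency.}

The estimator $\hat f_n$ uses $\kappa,M,\gamma_-,\gamma_+,\eta$ and the grouping. It does not use $\sigma$ or any of the parameters $(\gamma_j,q_j,L_j)$.

\subsubsection{Theorem 3}
Assume (B1)--(B4), with $(\gamma_j,q_j,L_j)$ constant on each of the $G$ groups, and let $G\le n^{1-\eta}$. Then
\begin{equation}\label{eq:adaptive}
\E\|\hat f_n-f_A\|^2\le C\Big(r_n+\frac{\sigma^2G\log(2n)}{n}\Big).
\end{equation}
If in addition $\sigma^2(\log(2n))^{2\gamma_j+1}\le nL_j^2$ for every $j$, the right side is at most $Cr_n$.

\subsubsection*{Corollary 2}
For any fixed model satisfying (B1)--(B4) and any grouping, $\|\hat f_n-f_A\|\to0$ almost surely.

Theorem 3 and Corollary 2 are proved in Appendix \ref{app:T3}.

\subsubsection*{Remarks}
\begin{enumerate}[(i)]
\item With a single group, Theorem 3 covers a common unknown ball for all $n$ and $p$.
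\item With one group per predictor, it covers different unknown balls when $p\le n^{1-\eta}$.
\end{enumerate}

\section{Conclusions and Discussion}

Under conditions implied by those of \cite{SV}, we determined the order of the minimax risk of additive regression over Besov balls for all sample sizes, dimensions and noise levels. The upper bound holds for an unknown random design and the lower bound for all sequential designs. For these classes, a well-conditioned non equally-spaced design therefore loses only a constant factor against the best possible design.

\medskip
The results have limitations. The estimators require the design bounds $\kappa$ and $M$ and a range for the smoothness. The constants are large and have not been optimized, and we report no numerical experiments. We do not know whether the extra term in (\ref{eq:adaptive}) can be reduced, or whether the restriction on $G$ can be removed.

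\appendix

\section{Auxiliary results}

The following facts are standard. We include their short proofs.

\subsection{Lemma A1 (Median of means)}
Let $Z_1,\dots,Z_B$ be independent, with mean $z$ and variance at most $s^2$, where $B$ is odd. Their median $Z$ satisfies $\E|Z-z|^B\le(1+B2^B)s^B$.

Indeed, if $|Z-z|>xs$, then at least $(B+1)/2$ of the variables deviate from $z$ by more than $xs$. By Chebyshev's inequality this has probability at most $2^Bx^{-(B+1)}$. Integrating against $Bx^{B-1}$ over $x\ge1$ gives the claim.

\subsection{Lemma A2 (Stechkin)}
Let $0<q<2$ and $|x_1|\ge|x_2|\ge\cdots$. For every integer $k\ge0$, $\sum_{i>k}x_i^2\le(k+1)^{1-2/q}\|x\|_q^2$.

Indeed, the sum is at most $|x_{k+1}|^{2-q}\|x\|_q^q$, and $|x_{k+1}|\le(k+1)^{-1/q}\|x\|_q$.

\subsection{Lemma A3 (Sequential linear measurements)}
Let $Z$ be uniform on $[-1,1]^d$, with $d\ge2n$. Let $\hat Z$ be a function of $n$ linear measurements of $Z$, each chosen as a function of the previous answers. Then $\E\|\hat Z-Z\|_2^2\ge d/1600$.

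We compare with a Gaussian measure, a method used in \cite{Heinrich}. Suppose first that $Z$ is standard Gaussian. If its conditional covariance is an orthogonal projection $P$, then measuring $\langle a,Z\rangle$ leaves it conditionally Gaussian with covariance $P-Paa^TP/\|Pa\|_2^2$, or $P$ if $Pa=0$. After $n$ measurements the covariance is therefore a projection of rank at least $k=d-n\ge d/2$. A ball of radius $\sqrt{\epsilon k}$ in $\mathbb R^k$ has volume at most $(2\pi e\epsilon)^{k/2}$. Hence
\[
\mathbb P\{\|\hat Z-Z\|_2^2\le\epsilon k\}\le(e\epsilon)^{k/2}.
\]
The uniform density is at most $(\pi e/2)^{d/2}\le(\pi e/2)^k$ times the Gaussian density. For uniform $Z$ and $\epsilon=1/400$, the same event thus has probability at most $(\pi e\sqrt{e\epsilon}/2)^k\le1/2$. The expected squared error is at least $k/800$.

\section{Proof of Lemma 1.}\label{app:L1}

Write $e=g-f_A$, $S=S(\bK)$ and $W=S\cup T$. Define the self-adjoint operator $\Gamma$ on $\cH$ by $\langle\Gamma g_1,g_2\rangle=\E[g_1(\bX)g_2(\bX)]$ for $g_1,g_2\in\cH$. By (B2), its spectrum lies in $[\kappa,M]$. Therefore $\Delta=(I-\Gamma/M)e$ satisfies
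\[
\|\Delta\|\le(1-\omega)\|e\|.
\]
By (\ref{eq:gradient}), $\E u^{(b)}=\theta+\Delta$ on $\Lambda_J$. Define $\zeta$ and $\tilde\zeta$, both supported on $\Lambda_J$, by
\[
u=\theta+\Delta+\zeta,\qquad v=\theta+\Delta+\tilde\zeta\qquad\text{on }\Lambda_J.
\]

\subsubsection*{Part 1: A deterministic inequality}

Consider a row in which $T\setminus S$ is not empty. Within that row $|S|=Q|T|$, so $|S\setminus T|\ge Q|T\setminus S|$. Moreover, every entry of $|u|$ on $S\setminus T$ is at least as large as every entry on $T\setminus S$. Summing over rows,
\[
\|u_{T\setminus S}\|\le Q^{-1/2}\|u_{S\setminus T}\|\le Q^{-1/2}\big(\|\theta_{T^c}\|+\|\Delta\|+\|\zeta_W\|\big).
\]
Hence the quantity $R=\|\zeta_W\|+\|u_{T\setminus S}\|+\|\theta_{W^c}\|$ satisfies
\begin{equation}\label{eq:R}
R\le Q^{-1/2}\|\Delta\|+2\|\zeta_W\|+2\|\theta_{T^c}\|.
\end{equation}
Checking separately on $S$, $T\setminus S$ and $W^c$, we have
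\begin{equation}\label{eq:identity}
u_S-\theta=\Delta_W+\zeta_W-u_{T\setminus S}-\theta_{W^c}.
\end{equation}
For rule (a) this gives $\|g^+-f_A\|\le\|\Delta\|+R$.

For rule (b), let $U$ be the span of the vectors $u_H$, and let $P_U$ be the orthogonal projection onto $U$. Let $\Pi$ be the metric projection onto the convex set $\{\sum_Hc_Hu_H:0\le c_H\le1\}$. Then $g^+=\Pi v$. The map $\Pi$ is $1$-Lipschitz, acts separately on each shell, and satisfies $\Pi=\Pi P_U$.

Put $z=u_S+\Delta_{W^c}$. By (\ref{eq:identity}), $\|\theta+\Delta-z\|\le R$, and so
\[
\|\Pi v-\Pi z\|\le\|P_U(v-z)\|\le R+\|P_U\tilde\zeta\|.
\]
Our assumption on $\bK$ makes $S$ a union of shells. Thus $\Pi z=u_S+y$, where $y=\Pi(\Delta_{W^c})$ vanishes on $S$. We have $\|y\|\le\|\Delta_{W^c}\|$, and each $y_\lambda$ lies between $0$ and $u_\lambda$. By (\ref{eq:identity}),
\[
\Pi z-\theta=(\Delta_W+y_{W^c})+\zeta_W-(u-y)_{T\setminus S}-\theta_{W^c}.
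\]
The two terms in the first bracket have disjoint supports, so the bracket has norm at most $\|\Delta\|$. It follows that $\|\Pi z-\theta\|\le\|\Delta\|+R$.

Put $U=\{0\}$ for rule (a). For both rules we have shown that $\|g^+-f_A\|\le\|\Delta\|+2R+\|P_U\tilde\zeta\|$. Since $2Q^{-1/2}\le\omega/4$, (\ref{eq:R}) yields
\begin{equation}\label{eq:det}
\|g^+-f_A\|\le\Big(1-\frac{3\omega}4\Big)\|e\|+4\|\theta_{T^c}\|+4\|\zeta_W\|+\|P_U\tilde\zeta\|.
\end{equation}

\subsubsection*{Part 2: Splitting the variance}

Let $\varphi\in\cH$ have unit norm and coefficients supported on $\Lambda_J$. By (B1),
\[
\E[(Y-g(\bX))^2\varphi(\bX)^2]\le\E[(\sigma^2+e(\bX)^2)\varphi(\bX)^2].
\]
With (B2) and (B3), this gives
\begin{equation}\label{eq:var}
\operatorname{Var}\langle u^{(b)},\varphi\rangle\le\frac{V+w(\varphi)}{Mm},\qquad V=\sigma^2+3\|e\|^2,\quad w(\varphi)=\sum_j\int_0^1e_j^2\varphi_j^2 .
\end{equation}
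The value $\varphi_j(x)$ is the inner product of $\varphi$ with $\sum_{l<J}\sum_k\psi_{lk}(x)\psi_{(j,l,k)}$. By (\ref{eq:local}), this element has squared norm at most $C_\psi(2^J-1)$. For any orthonormal family $\Phi$ of such functions, Bessel's inequality gives $\sum_{\varphi\in\Phi}\varphi_j(x)^2\le C_\psi(2^J-1)$ for all $j$ and $x$. Consequently
\begin{equation}\label{eq:trace}
\sum_{\varphi\in\Phi}w(\varphi)\le C_\psi(2^J-1)\|e\|^2 .
\end{equation}

The space $U$ has dimension at most $D$ and is independent of the last block. Conditioning on the first $B$ blocks and applying (\ref{eq:var}) and (\ref{eq:trace}) to an orthonormal basis of $U$, we get
\begin{equation}\label{eq:noise1}
\E\|P_U\tilde\zeta\|^2\le\frac Cm\big(DV+(2^J-1)\|e\|^2\big).
\end{equation}

Next we bound $\zeta_W$. By Lemma A1 and (\ref{eq:var}),
\[
(\E|\zeta_\lambda|^B)^{2/B}\le\frac Cm\big(V+w(\psi_\lambda)\big).
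\]
Let $F=\{\lambda\in\Lambda_J:w(\psi_\lambda)>V\}$, which is not random. By (\ref{eq:trace}),
\[
\E\|\zeta_F\|^2\le\frac Cm(2^J-1)\|e\|^2.
\]
The random set $W$ has at most $(Q+1)k_l(K_j)$ elements in row $(j,l)$. By H\"older's inequality, the contribution of that row to $\|\zeta_{W\setminus F}\|^2$ is at most
\[
\big((Q+1)k_l(K_j)\big)^{1-2/B}\Big(\sum_{k:\,(j,l,k)\notin F}|\zeta_{(j,l,k)}|^B\Big)^{2/B}.
\]
By Jensen's inequality, its expectation is at most $Ck_l(K_j)^{1-2/B}2^{2l/B}V/m$.

The factor $k_l(K)^{1-2/B}2^{2l/B}$ equals $2^l$ if $2^l\le K$. Otherwise it is at most $K(K2^{-l})^{\alpha(1-2/B)-2/B}$. The last exponent is positive, because $B>2+2/\alpha$. The sum of these factors over $l$ is therefore at most $CK$, and
\begin{equation}\label{eq:noise2}
\E\|\zeta_W\|^2\le\frac Cm\big(|\bK|V+(2^J-1)\|e\|^2\big).
\end{equation}

\subsubsection*{Part 3: Conclusion}

Apply Minkowski's inequality to (\ref{eq:det}), and use (\ref{eq:noise1}), (\ref{eq:noise2}) and $\max\{2^J-1,|\bK|,D\}\le c_0m$. We obtain
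\[
(\E\|g^+-f_A\|^2)^{1/2}\le\Big(1-\frac{3\omega}4+C_1\sqrt{c_0}\Big)\|e\|+4\|\theta_{T^c}\|+C_1\sigma\sqrt{\frac{|\bK|+D}{m}},
\]
where $C_1$ does not depend on $c_0$. Choose $c_0\le1$ with $C_1\sqrt{c_0}\le\omega/4$. The coefficient of $\|e\|$ is then at most $\rho$. The inequality $(\rho x+y)^2\le\rho x^2+y^2/(1-\rho)$ gives (\ref{eq:step}).

\section{Proof of Lemma 2.}\label{app:L2}

Fix a component and drop the index $j$. By (\ref{eq:row}), the rows $l\ge J$ contribute at most $CL^22^{-2J\gamma'}$. All rows together contribute at most $CL^2$, which settles the case $K=0$.

Let $K\ge1$ and $l<J$. A row with $2^l\le K$ is contained in $T$. If $2^l>K$, then $k_l(K)+1\ge K(K2^{-l})^\alpha$. Put $\nu=\gamma-\gamma'$. By Lemma A2 if $q<2$, and by (\ref{eq:row}) if $q\ge2$, the row contributes at most
\[
(k_l(K)+1)^{-2\nu}L^22^{-2l\gamma'}\le L^2K^{-2\gamma}(K2^{-l})^{2\gamma'-2\alpha\nu}.
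\]
Since $2\gamma'-2\alpha\nu\ge\gamma_-$, these terms sum to at most $CL^2(1+K)^{-2\gamma}$.

\section{Proof of Theorem 1.}\label{app:T1}

Step number $t_n$ does not fit into the sample, so $n<(B+1)\sum_{t\le t_n}m_t\le C\rho^{-t_n/A}$. Thus
\begin{equation}\label{eq:schedule}
\rho^{t_n}\le Cn^{-A},\qquad \frac n{m_t}\le C\rho^{-(t_n-t)/A}.
\end{equation}
For $t<t_n$ put $\tau_t=c_0m_t/n\le1$. We have $2^{J_t}-1\le c_0m_t$ and $2^{J_t}\ge\tau_tn/2$. The budgets satisfy
\begin{equation}\label{eq:budget}
K_j^{(t)}\le\tau_tK_j,\qquad 1+K_j^{(t)}\ge\tfrac12(1+\tau_tK_j)\ge\tfrac12\tau_t(1+K_j).
\end{equation}
In particular, $|\bK^{(t)}|\le c_0m_t$ and $|\bK^{(t)}|/m_t\le|\bK|/n$.

The observations of step $t$ are independent of $g^{(t)}$. We may therefore apply Lemma 1 conditionally on $g^{(t)}$. With Lemma 2, it gives
\begin{equation}\label{eq:recursion}
\E\|g^{(t+1)}-f_A\|^2\le\rho\,\E\|g^{(t)}-f_A\|^2+C\Big(\frac n{m_t}\Big)^{2\gamma_+}r_n(\bK).
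\end{equation}
Iterating and using (\ref{eq:schedule}),
\[
\E\|g^{(t_n)}-f_A\|^2\le Cn^{-A}\|f_A\|^2+Cr_n(\bK)\sum_{s\ge1}\rho^{s(1-2\gamma_+/A)}.
\]
This also holds if $t_n=0$. The series converges because $A>2\gamma_+$. Finally, (\ref{eq:row}) gives $\|f_A\|^2\le C\sum_jL_j^2$, so that
\begin{equation}\label{eq:initial}
n^{-2\gamma_+}\|f_A\|^2\le C\sum_jL_j^2n^{-2\gamma_j'}\le Cr_n\le Cr_n(\bK).
\end{equation}
This proves (\ref{eq:upper}).

\section{Proof of Theorem 2.}\label{app:T2}

Let $\mathcal R$ be the supremum in the statement, and assume that it is finite. Put $\tilde\theta_\lambda=\langle\tilde f,\psi_\lambda\rangle$. By Bessel's inequality, the loss is at least $\sum_\lambda(\tilde\theta_\lambda-\theta_\lambda)^2$.

Attach to $\lambda=(j,l,k)$ the number $a_\lambda=L_j2^{-l(\gamma_j+1/2)}$, and enumerate the indices so that $a_1\ge a_2\ge\cdots$. Every expansion with $|\theta_\lambda|\le a_\lambda$ satisfies (B4). We show that $\mathcal R$ is at least a constant times each of
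\[
\Sigma_1=\sum_i\min\Big\{a_i^2,\frac{\sigma^2}n\Big\},\qquad\Sigma_2=\sum_{i>4n}a_i^2,\qquad\Sigma_3=\sum_{j:\,q_j<2}L_j^2n^{-2\gamma_j'} .
\]

\subsubsection*{Part 1: Noise}

We may assume $\sigma>0$. We use Assouad's method \cite[Chapter 2]{Tsy}. On finitely many rows, let $\theta_\lambda=\pm b_\lambda$ with independent uniform signs, where $b_\lambda=\min\{a_\lambda,\sigma/(2\sqrt{C_\psi n})\}$. Set the other coefficients to zero. The number $b_\lambda$ is constant along a row.

Let $P_\theta$ be the joint law of the seed and the data, and let $\theta^\lambda$ be $\theta$ with the sign at $\lambda$ reversed. The chain rule for the Kullback--Leibler divergence, which applies to sequential designs, gives
\[
\mathrm{KL}(P_\theta,P_{\theta^\lambda})=\frac{2b_\lambda^2}{\sigma^2}\,\E_\theta\sum_{i=1}^n\psi_\lambda(\bX_i)^2 .
\]
By (\ref{eq:local}), the average of these divergences along a row is at most $1/2$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Jensen's inequality, the average total variation distance is also at most $1/2$. Since $(x-b)^2+(x+b)^2\ge2b^2$,
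\[
\tfrac12\E_\theta(\tilde\theta_\lambda-\theta_\lambda)^2+\tfrac12\E_{\theta^\lambda}(\tilde\theta_\lambda+\theta_\lambda)^2\ge b_\lambda^2\big(1-\mathrm{TV}(P_\theta,P_{\theta^\lambda})\big).
\]
Average over the signs, sum over $\lambda$, and let the set of rows increase. This gives $\mathcal R\ge\frac12\sum_\lambda b_\lambda^2\ge c\Sigma_1$.

\subsubsection*{Part 2: Number of observations}

For $s\ge1$ let $I_s=\{i:2^sn<i\le2^{s+1}n\}$, which has $2^sn\ge2n$ elements. For finitely many $s$, draw the coefficients in $I_s$ independently and uniformly from $[-a_{2^{s+1}n},a_{2^{s+1}n}]$. Set the others to zero.

Fix one such $s$, and condition on the seed, the errors and the coefficients outside $I_s$. The data are then a function of $n$ sequentially chosen linear measurements of the coefficients in $I_s$. By Lemma A3, the expected loss on $I_s$ is at least $2^sn\,a_{2^{s+1}n}^2/1600$. Since
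\[
\Sigma_2=\sum_{s\ge2}\sum_{i\in I_s}a_i^2\le2\sum_{s\ge1}2^sn\,a_{2^{s+1}n}^2,
\]
letting the number of sets increase gives $\mathcal R\ge c\Sigma_2$.

\subsubsection*{Part 3: Unobserved spikes}

Choose $l$ with $2C_\psi n\le2^l<4C_\psi n$. For each $j$ with $q_j<2$, independently, let
\begin{equation}\label{eq:spike}
f_j=\pm L_j2^{-l\gamma_j'}\psi_{lk_j},
\end{equation}
with a uniform sign and an independent uniform position $k_j$. This function lies in $\cB(\gamma_j,q_j,L_j)$. Set the other components to zero.

Fix such a $j$, and condition on the seed, the errors and the other components. Let $\mathbf x_1,\dots,\mathbf x_n$ be the design points that would result from $f_j=0$. By (\ref{eq:local}), at least half of the positions $k$ satisfy $\psi_{lk}(x_{ij})=0$ for all $i$. For such a position, induction on $i$ shows that both signs produce the same data as $f_j=0$. The squared error on that coefficient, averaged over the sign, is then at least $L_j^22^{-2l\gamma_j'}$. Summing over $j$ gives $\mathcal R\ge c\Sigma_3$.

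\subsubsection*{Part 4: Comparison with $r_n$}

Let $N=\min\{4n,\#\{i:a_i^2>\sigma^2/n\}\}$. Considering the cases $N<4n$ and $N=4n$ separately, we see that
\[
\frac{\sigma^2N}n+\sum_{i>N}a_i^2\le\Sigma_1+\Sigma_2 .
\]
Let $N_j$ of the first $N$ indices belong to component $j$, and put $K_j=\lfloor N_j/4\rfloor$. Then $|\bK|\le N/4\le n$ and $1+N_j\le4(1+K_j)$.

Take the row $(j,l)$ with $2(1+N_j)\le2^l<4(1+N_j)$. At least half of it lies outside the first $N$ indices. It therefore contributes at least $\frac12L_j^22^{-2l\gamma_j}\ge cL_j^2(1+K_j)^{-2\gamma_j}$ to $\sum_{i>N}a_i^2$.

If $q_j\ge2$, then $\gamma_j'=\gamma_j$, and $1+K_j\le2n$ gives $n^{-2\gamma_j'}\le C(1+K_j)^{-2\gamma_j}$. Altogether,
\[
r_n\le r_n(\bK)\le C(\Sigma_1+\Sigma_2+\Sigma_3)\le C\mathcal R .
\]
The remaining assertions of the theorem follow from Theorem 1.

\section{Proofs of Corollary 1 and Proposition 1.}\label{app:C1}

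\subsubsection*{Proof of Corollary 1}

Let $\chi(x)=L^2(1+x)^{-2\gamma}+\sigma^2x/n$. This function is convex, so
\[
r_n\ge p\min_{0\le x\le n/p}\chi(x)+pL^2n^{-2\gamma'}.
\]
If $x\le\max\{1,K^*\}$, the first term of $\chi(x)$ is at least $cL^2(1+K^*)^{-2\gamma}$. If $\max\{1,K^*\}<x\le n/p$, then $\sigma^2/n=L^2(K^*)^{-2\gamma-1}$, and the second term is at least $L^2(K^*)^{-2\gamma}$.

Conversely, $\sigma^2/n\le L^2(K^*)^{-2\gamma-1}$ always holds. Treating $K^*<1$ and $K^*\ge1$ separately gives $\chi(\lfloor K^*\rfloor)\le CL^2(1+K^*)^{-2\gamma}$. Hence $r_n\asymp pL^2\{(1+K^*)^{-2\gamma}+n^{-2\gamma'}\}$, which is (\ref{eq:rate}).

\subsubsection*{Proof of Proposition 1}

As in \cite{DJ}, we use that a linear estimator cannot exploit sparsity beyond second moments. Choose $l$ such that $d=p2^l$ satisfies $2n\le d<4n$, and draw the components as in (\ref{eq:spike}). The $d$ coefficients at level $l$ have second moment matrix $a^2I_d$, with $a^2=L^22^{-2l\gamma'-l}$.

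Given the design, a linear estimator takes its values in a subspace of dimension at most $n$ that does not depend on $f_A$. The expected squared distance from $f_A$ to such a subspace is at least $(d-n)a^2\ge\frac12pL^22^{-2l\gamma'}$. Since $2^l<4n/p$, the claim follows.

\section{Proofs of Theorem 3 and Corollary 2.}\label{app:T3}

\subsubsection*{Proof of Theorem 3}

Take a budget that attains $r_n$, and replace its entries by their averages over each group. The resulting real vector $\bK$ has $|\bK|\le n$. By convexity, the formula in (\ref{eq:upper}) gives $r_n(\bK)\le r_n$.

For $t_0\le t<t_n$, let $K_j^{(t)}$ be the largest number of the form $2^a-1$, $a=0,1,\dots$, that does not exceed $\tau_tK_j$. These budgets are constant on groups and satisfy (\ref{eq:budget}). They are used only in the analysis. Also $GJ_t\le c_0m_t$ and $J_t\le C\log(2n)$. As in (\ref{eq:recursion}), Lemmas 1 and 2 give
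\[
\E\|g^{(t+1)}-f_A\|^2\le\rho\,\E\|g^{(t)}-f_A\|^2+C\Big(\frac n{m_t}\Big)^{2\gamma_++1}\Big(r_n+\frac{\sigma^2G\log(2n)}n\Big).
\]
Since $A>2\gamma_++1$, iteration and (\ref{eq:schedule}) yield
\[
\E\|\hat f_n-f_A\|^2\le\rho^{t_n-t_0}\|f_A\|^2+C\Big(r_n+\frac{\sigma^2G\log(2n)}n\Big).
\]
This is also true if $t_n\le t_0$, because then $\hat f_n=0$.

We have $G\log_2x\le x$ for all $x\ge CG\log(2G)$, and $m_{t+1}\le4m_t$. Hence $m_{t_0}\le CG\log(2G)$. Using $G\le n^{1-\eta}$ and $\eta A=2\gamma_++1$,
\[
\rho^{t_n-t_0}\le C\Big(\frac{m_{t_0}}n\Big)^A\le C\big(n^{-\eta}\log(2n)\big)^A\le Cn^{-2\gamma_+}.
\]
Now (\ref{eq:initial}) proves (\ref{eq:adaptive}).

Under the additional condition, each $j$ and each $K\ge0$ satisfy
\[
\frac{\sigma^2K}n+\frac{L_j^2}{(1+K)^{2\gamma_j}}\ge c\,\frac{\sigma^2\log(2n)}n.
\]
To see this, use the first term if $K\ge\log(2n)$ and the second term otherwise. Thus $r_n\ge c\sigma^2p\log(2n)/n$, and $G\le p$ gives the last assertion.

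\subsubsection*{Proof of Corollary 2}

By (\ref{eq:row}), all components lie in $\cB(\gamma_-,2,\max_jL_j)$. Theorem 3 therefore applies to any grouping once $n$ is large. Under rule (b), the sequence $g^{(t)}$ does not depend on $n$. Apply Theorem 3 and Corollary 1 with $n$ equal to the number of observations in the first $t$ steps. This number grows geometrically in $t$, so $\sum_t\E\|g^{(t)}-f_A\|^2<\infty$. Hence $\|g^{(t)}-f_A\|\to0$ almost surely. Since $\hat f_n=g^{(t_n)}$ and $t_n\to\infty$, the corollary follows.

\end{document}
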